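# PAC learning beyond sparse polynomials: sums and thresholds of systems of equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hellerstein and Servedio showed that $s$-sparse $GF_2$ polynomials and $s$-sparse polynomial threshold functions over $\{0,1\}^n$ are PAC learnable in time $2^{O((n\log s)^{1/2}\log n)}$. We strengthen both theorems by replacing monomials with systems of equations. Over $GF_2$ we obtain the same running time for all depth-three arithmetic circuits with $s$ product gates. Over the reals we obtain time $2^{\tilde O(\sqrt n)}$ for arbitrarily weighted thresholds of polynomially many linear systems with a bounded number of variables per equation. Both classes contain functions that require exponentially many monomials. For equations of degree $k$ the time is $2^{\tilde O(n^{k/(k+1)})}$; this covers arbitrarily weighted thresholds of polynomially many $k$-CNF formulas. The proofs measure the error of a polynomial approximation by the Hilbert function of the set on which it errs.

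## 1 Introduction

In the distribution-free Probably Approximately Correct (PAC) model, a learner sees random labeled examples from an unknown distribution and must predict the labels of new ones. Few expressive classes of Boolean functions are known to be learnable in this model in time $2^{o(n)}$. Hellerstein and Servedio [9] added two classes to the list: sums modulo 2 of $s$ monomials, and signs of real linear combinations of $s$ monomials. They learn both in time $2^{O((n\log s)^{1/2}\log n)}$. To our knowledge these are still the best bounds for the two classes; see [6] for a recent account of the area.

Their proofs use the fact that many long monomials must share a variable, and that setting this variable to 0 removes all of them. We show that the conclusions hold for much more general terms, for which no such variable exists.

A *system of degree $k$* over a field is a function $G:\{0,1\}^n\to\{0,1\}$ of the form
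$$G(x)=1\iff g_1(x)=g_2(x)=\cdots=g_m(x)=0,$$
where each $g_j$ is a polynomial of degree at most $k$. The system is *$B$-local* if each $g_j$ depends on at most $B$ variables. A monomial is a 1-local system of degree 1. Throughout, $n\ge2$, $\log$ denotes the base-2 logarithm, $N(D)=\sum_{i\le D}\binom ni$, and the constants in the $O(\cdot)$ notation of our theorems are absolute.

Over $GF_2$, a product of any number of affine forms is a system of degree 1. Sums of $s$ such systems are therefore exactly the functions computed by depth-three ($\Sigma\Pi\Sigma$, or XOR-AND-XOR) circuits with $s$ product gates. Our main result, proved in Section 3, is the following.

**Theorem 1.** *Let $s\ge2$. The class of functions on $\{0,1\}^n$ computed by $\Sigma\Pi\Sigma$ circuits over $GF_2$ with $s$ product gates can be PAC learned in time $2^{O((n\log s)^{1/2}\log n)}$.*

*More generally, for $1\le k\le n$, sums of $s$ systems of degree $k$ over $GF_2$ can be PAC learned in time $\mathrm{poly}(N(D))$, where $D=O\big(n^{k/(k+1)}(\log s)^{1/(k+1)}\big)$.*

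Theorem 2 of [9] is the special case in which every bottom sum is a single variable. The extra layer of parity gates comes at no cost in the time bound, although a single product gate may now have $2^{\Omega(n)}$ monomials. We know of no earlier $2^{o(n)}$-time distribution-free algorithm for general polynomial-size circuits of this type.

In Section 4 we prove the counterpart for threshold functions.

**Theorem 2.** *Let $s,m\ge2$ and $1\le k\le B\le n$. Consider the functions $\mathrm{sgn}\big(\sum_{i=1}^s w_iT_iG_i\big)$, where each $w_i$ is an arbitrary real number, each $T_i$ is a conjunction of literals, and each $G_i$ is a $B$-local real system of degree $k$ with at most $m$ equations. This class can be PAC learned in time $\mathrm{poly}(N(D))$, where*
$$D=O\Big(n^{k/(k+1)}\big(B\cdot\log m\cdot\log(s\log m)\big)^{1/(k+1)}\Big).$$

Taking every $G_i\equiv1$, with $k=B=1$ and $m=2$, gives Theorem 1 of [9]. One can always take $m\le(n+1)^k$, by discarding equations that are linear combinations of the others. So the theorem applies to systems with any number of equations. For instance, it covers thresholds of polynomially many tests of the form "these two substrings are equal" in time $2^{\tilde O(\sqrt n)}$.

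A $k$-CNF is a $k$-local system of degree $k$. The closest earlier results for thresholds of $k$-CNFs come from the pointwise approximations of Sherstov [20] and of Chen, Fatehpuria, Patel and Servedio [6]. For integer weights of total magnitude $W$, these give degrees $O(2^{k/2}n^{k/(k+1)}(\log W)^{1/(k+1)})$ and $O(n^{k/(k+1)}(\log W)^{2/(k+1)})$ respectively. Both bounds are trivial once $\log W\ge n$, and a threshold of $s$ bits can require $\log W=\Omega(s\log s)$ [8]. Theorem 2 has no dependence on the weights.

| **Class of functions over $\{0,1\}^n$** | **Degree $D$** | **Source** |
|---|---|---|
| $s$-sparse $GF_2$ polynomials | $(n\log s)^{1/2}$ | [9] |
| $\Sigma\Pi\Sigma$ over $GF_2$, top fan-in $s$ | $(n\log s)^{1/2}$ | Theorem 1 |
| $\Sigma\Pi\Sigma\Pi$ over $GF_2$, top fan-in $s$, bottom fan-in $k$ | $n^{k/(k+1)}(\log s)^{1/(k+1)}$ | Theorem 1 |
| thresholds of $s$ monomials | $(n\log s)^{1/2}$ | [9] |
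| thresholds of $s$ $B$-local linear systems | $(Bn\log s\log n)^{1/2}$ | Theorem 2 |
| weight-$W$ thresholds of $k$-CNFs | $n^{k/(k+1)}(\log W)^{2/(k+1)}$ | [6] |
| arbitrary thresholds of $s$ $k$-CNFs | $n^{k/(k+1)}(\log s\log n)^{1/(k+1)}$ | Theorem 2 |

Table 1: Each class is learnable in time $\mathrm{poly}(N(O(D)))\le n^{O(D)}$. The rows from Theorem 2 assume $s\ge n$. For $s=\mathrm{poly}(n)$, the third and last rows give time $2^{o(n)}$ whenever $k=o(\log n)$.

Our improvement is in the classes that can be learned. We do not lower the running time for the two original classes of [9]. Sections 3.3 and 4.3 show that the exponent $1/2$ cannot be lowered by better degree bounds of the kind used here.

## 2 Distribution-Independent Learning

### 2.1 The learning model

A PAC learner for a class $C$ receives the parameters of the class, numbers $\epsilon,\delta>0$, and independent examples $(x,f(x))$. The target $f\in C$ and the distribution of $x$ are arbitrary and unknown. With probability at least $1-\delta$, the learner must output a hypothesis whose error under that distribution is at most $\epsilon$. The hypothesis need not lie in $C$, but it must be evaluable within the stated time bound. We suppress factors polynomial in $1/\epsilon$ and $\log(1/\delta)$.

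The *threshold degree* of $f$ is the least degree of a real polynomial $p$ with $f=\mathrm{sgn}(p)$ on $\{0,1\}^n$, where $\mathrm{sgn}(0)=1$. We use two standard facts.

**Fact 3** ([3]). *Let $\mathcal H$ be a finite class of hypotheses. With probability at least $1-\delta$, every member of $\mathcal H$ that is consistent with a random sample of size $\lceil\frac1\epsilon\ln\frac{|\mathcal H|}\delta\rceil$ has error at most $\epsilon$.*

**Fact 4** (see [9, Fact 4]). *The functions of threshold degree at most $D$ can be PAC learned in time $\mathrm{poly}(N(D))$.*

### 2.2 The main technique: measuring error by the Hilbert function

Fix a field. For $Z\subseteq\{0,1\}^n$, let $V_d(Z)$ be the space of functions on $Z$ given by polynomials of degree at most $d$. The *Hilbert function* of $Z$ is $H_d(Z)=\dim V_d(Z)$. Equivalently, $H_d(Z)$ is the rank of the evaluation matrix whose rows are the points of $Z$ and whose columns are the multilinear monomials of degree at most $d$. Hence $H_d$ is monotone and subadditive in $Z$, and it is positive on nonempty sets.

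We say that a polynomial $P$ *approximates $G$ on $S$ with $d$-error $\eta$* if
$$H_d\big(\{x\in S:P(x)\ne G(x)\}\big)\le\eta\,H_d(S).$$
Errors that are small in this sense can all be removed by one multiplication.

**Lemma 5.** *Let $S\subseteq\{0,1\}^n$ be nonempty. Suppose $P_i$ approximates $G_i$ on $S$ with $d$-error $1/(2s)$ for $i=1,\dots,s$. Then there is a polynomial $q$ of degree at most $d$, not identically zero on $S$, such that $qG_i=qP_i$ on $S$ for every $i$.*

**Proof.** Let $E$ be the union of the $s$ error sets. By subadditivity, $H_d(E)\le H_d(S)/2<H_d(S)$. So the restriction map $V_d(S)\to V_d(E)$ has a nonzero element $q$ in its kernel. ■

Multiplying by a polynomial that vanishes on the errors is an idea of Aspnes, Beigel, Furst and Rudich [1], and Kopparty and Srinivasan [12] used it over $GF_2$. Hilbert functions were brought to circuit complexity by Smolensky [22]; see also [15, 16].

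The usual arguments bound the *number* of errors on the whole cube. That does not suffice here, because $S$ will be an arbitrary set, and a tiny fraction of $S$ can have the same Hilbert function as $S$. We instead build approximations that reduce the Hilbert function directly. We start with a standard consequence of the theory of standard monomials.

**Lemma 6.** *For every $Z\subseteq\{0,1\}^n$ and $1\le d\le n$, we have $H_{d-1}(Z)\ge\frac d{n+1}H_d(Z)$.*

**Proof.** Order the sets $\sigma\subseteq[n]$ by size, breaking ties by $\sum_{i\in\sigma}2^i$. Call $\sigma$ *standard* if the monomial $x_\sigma=\prod_{i\in\sigma}x_i$, as a function on $Z$, is not in the span of the earlier monomials. If $c_j$ is the number of standard sets of size $j$, then $H_d(Z)=c_0+\dots+c_d$.

If $\tau<\sigma$ and $i\notin\sigma$, then $\tau\cup\{i\}<\sigma\cup\{i\}$. Thus multiplying a linear relation for a nonstandard $\sigma$ by $x_i$ shows that $\sigma\cup\{i\}$ is nonstandard. It follows that subsets of standard sets are standard.

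Counting inclusions between standard sets of sizes $d-1$ and $d$ gives $d\,c_d\le(n-d+1)c_{d-1}$. Therefore
$$H_d(Z)=H_{d-1}(Z)+c_d\le\Big(1+\frac{n-d+1}d\Big)H_{d-1}(Z)=\frac{n+1}{d}H_{d-1}(Z).\qquad■$$

For $1\le k\le d\le n$, put
$$\theta=\Big(\frac{d-k+1}{n+1}\Big)^k\in(0,1).$$
Applying Lemma 6 $k$ times gives $H_{d-k}(Z)\ge\theta H_d(Z)$ for every $Z$. The next lemma is the main step in both theorems.

**Lemma 7.** *Let $1\le k\le d\le n$. Let $\mu$ be a finitely supported distribution on polynomials of degree at most $k$, with $\Pr_{g\sim\mu}[g(x)\ne0]\ge\beta$ for every $x\in Z$. Then for every integer $t\geq 1$ there are $g_1,\dots,g_t$ in the support of $\mu$ such that*
$$H_d\big(\{x\in Z:g_1(x)=\dots=g_t(x)=0\}\big)\le e^{-\beta\theta t}H_d(Z).$$

**Proof.** The hypothesis on $\mu$ passes to subsets of $Z$, so it is enough to treat $t=1$ and iterate.

Choose a set $Y\subseteq Z$ of $H_{d-k}(Z)$ points whose rows in the degree-$(d-k)$ evaluation matrix are independent. By averaging, some $g$ in the support of $\mu$ is nonzero on at least $\beta|Y|$ points of $Y$. Let $Z_0=\{x\in Z:g(x)=0\}$ and $Z_1=Z\setminus Z_0$. Then
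$$H_{d-k}(Z_1)\ge\beta H_{d-k}(Z)\ge\beta\theta H_d(Z).$$

The restriction map $V_d(Z)\to V_d(Z_0)$ is onto, and its kernel contains $gu$ for every polynomial $u$ of degree at most $d-k$. Since $g$ has no zero on $Z_1$, these products span a space of dimension $H_{d-k}(Z_1)$. Hence
$$H_d(Z_0)\le H_d(Z)-H_{d-k}(Z_1)\le(1-\beta\theta)H_d(Z)\le e^{-\beta\theta}H_d(Z).\qquad■$$

Both applications choose $d$ in the same way. Given $1\le k\le n$ and a real number $\lambda\ge k$, set
$$a=(n+1)^{k/(k+1)}\lambda^{1/(k+1)},\qquad d=\lceil a\rceil+k-1.\tag{1}$$
Then $a\ge k$, so $k\le d\le2a$. If $d\le n$, then $\theta\ge(a/(n+1))^k=\lambda/a$, that is,
$$\lambda/\theta\le a.\tag{2}$$

## 3 Learning circuits over $GF_2$ via decision lists of polynomials

In this section the field is $GF_2$ and Boolean functions take values in $\{0,1\}$.

### 3.1 Learning via decision lists of polynomials

Call $f$ *$D$-separable* if, for every nonempty $S\subseteq\{0,1\}^n$, there is a polynomial $q$ of degree at most $D$ such that $\{x\in S:q(x)=1\}$ is nonempty and $f$ is constant on it.

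Such functions can be learned by Rivest's greedy algorithm [18], with Gaussian elimination in place of the search through all tests. This is a form of the algorithm for nested differences of Helmbold, Sloan and Warmuth [10]. Similar linear algebra underlies algebraic attacks in cryptography [7].

**Lemma 8.** *For $D\ge1$, the $D$-separable functions can be PAC learned in time $\mathrm{poly}(N(D))$.*

**Proof.** Write $N=N(D)$. The hypothesis is a list $(q_1,b_1),\dots,(q_\ell,b_\ell)$, where each $q_j$ has degree at most $D$ and each $b_j$ is a bit. On input $x$ it outputs $b_j$ for the first $j$ with $q_j(x)=1$, and it outputs 0 if there is no such $j$.

Start with $S$ equal to the set of sample points, and repeat the following until $S$ is empty.

1. For each $b\in\{0,1\}$, compute a basis for the multilinear polynomials of degree at most $D$ that vanish at all points of $S$ labeled $1-b$.
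2. Choose $b$ and an element $q$ of its basis that is not identically zero on $S$.
3. Append $(q,b)$ to the list, and delete from $S$ the points where $q=1$.

By separability, one of the two spaces in step 1 contains a polynomial that is nonzero somewhere on $S$. Hence so does its basis, and step 2 succeeds. Every deleted point has label $b$, so the final list is consistent with the sample.

Let $x^{(j)}$ be a point deleted in round $j$. Then $q_j(x^{(j)})=1$, while $q_i(x^{(j)})=0$ for $i<j$. So the $q_j$ are linearly independent, and $\ell\le N$. There are $2^{O(N^2)}$ lists of length at most $N$. Each round takes time polynomial in $N$ and the sample size, so Fact 3 completes the proof. ■

### 3.2 Learning sums of systems

We use Razborov's approximating polynomial [17], and analyze it with Lemma 7.

**Lemma 9.** *Let $G$ be a system of degree $k$ over $GF_2$, let $S\subseteq\{0,1\}^n$, and let $k\le d\le n$. For every integer $t\ge1$, some polynomial of degree at most $kt$ approximates $G$ on $S$ with $d$-error $e^{-\theta t/2}$.*

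**Proof.** Let $Z=\{x\in S:G(x)=0\}$, and let $\mu$ be the distribution of a uniformly random $GF_2$-linear combination of the polynomials defining $G$. At each point of $Z$, such a combination is nonzero with probability $1/2$. Take $g'_1,\dots,g'_t$ from Lemma 7 and put $P=\prod_{j=1}^t(1+g'_j)$.

If $G(x)=1$, then all the $g'_j$ vanish at $x$ and $P(x)=1$. So the errors of $P$ on $S$ are exactly the common zeros of the $g'_j$ in $Z$. This set has Hilbert function at most $e^{-\theta t/2}H_d(Z)\le e^{-\theta t/2}H_d(S)$. ■

**Theorem 10.** *For $s\geq2$ and $1\le k\le n$, every sum of $s$ systems of degree $k$ over $GF_2$ is $D$-separable for some*
$$D\le5(n+1)^{k/(k+1)}\big(k\ln(2s)\big)^{1/(k+1)}.$$

Since $k^{1/(k+1)}<2$ and $N(D)\le(n+1)^D$, Theorem 1 follows from Theorem 10 and Lemma 8.

**Proof of Theorem 10.** Let $f=G_1+\dots+G_s$. Put $L=\ln(2s)\ge1$ and $\lambda=kL$, and define $a$ and $d$ by (1). We must show that degree $5a$ suffices. If $d>n$, then $n<2a$, and every function is $n$-separable. So assume $d\le n$.

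Let $S$ be nonempty, and put $t=\lceil2L/\theta\rceil\le3L/\theta$. By Lemma 9, each $G_i$ is approximated on $S$ with $d$-error $e^{-L}=1/(2s)$ by a polynomial $P_i$. By (2), its degree is at most $kt\le3\lambda/\theta\le3a$.

Take $q$ from Lemma 5, and let $P=P_1+\dots+P_s$. The set $S'=\{x\in S:q(x)=1\}$ is nonempty, and $f=P$ on $S'$. Hence $f=1$ at every point of $S$ where $qP=1$, and $f=0$ at every point of $S$ where $q(1+P)=1$. These two sets partition $S'$, so at least one is nonempty. Both polynomials have degree at most $d+3a\le5a$. ■

The polynomials $P_i$ occur only in the analysis. The learner does not have to recover any gate of the target circuit.

The proof also allows another layer on top. Suppose $f$ is a decision list whose tests are sums of subsets of $G_1,\dots,G_s$. Take the first test that is not identically zero on $S'$, and let $P$ be the corresponding sum of the $P_i$. Then $qP$ witnesses separability on $S$. If there is no such test, $q$ itself does. So Theorem 1 holds for these decision lists too, and in particular for ORs of $\Sigma\Pi\Sigma$ circuits with $s$ product gates in total.

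### 3.3 Comparison with sparse polynomials

Hellerstein and Servedio represent an $s$-sparse polynomial by a decision list whose tests are conjunctions of at most $r$ literals and whose outputs are polynomials of degree at most $t$, with $r,t=O(\sqrt{n\log s})$. This representation is too weak for even one product of affine forms.

To see this, take a binary linear code of dimension $\lfloor n/2\rfloor$ whose dual distance exceeds $\gamma n$, for a constant $\gamma>0$. Such codes exist by the Gilbert–Varshamov bound. The indicator of the code is a system of degree 1. On every subcube that fixes at most $\gamma n$ variables, it equals 1 on exactly a $2^{-\lceil n/2\rceil}$ fraction of the points. A nonzero polynomial function of degree $t$ equals 1 on at least a $2^{-t}$ fraction. Looking at the first satisfiable test of the list, or at the default output if there is none, shows that $r>\gamma n$ or $t\ge n/2$. In particular, the indicator has $2^{\Omega(n)}$ monomials.

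In the other direction, the exponent $1/2$ for $k=1$ in Theorem 10 is optimal even for sparse polynomials. The sum of $r$ monomials of degrees $1,2,\dots,r$ on disjoint variables has $r(r+1)/2$ variables and algebraic immunity $r$ [14]. This means that it is not constant on the support of any nonzero function of degree less than $r$, so it is not $(r-1)$-separable. Sparse polynomials have also been proposed as weak pseudorandom functions with subexponential security [4].

**Question 11.** *Is the exponent $k/(k+1)$ in Theorem 10 optimal for fixed $k\ge2$ and $s=\mathrm{poly}(n)$?*

## 4 Learning thresholds of systems via polynomial threshold representations

In this section the field is $\mathbb R$.

### 4.1 Approximating local systems

Random linear combinations of real equations are not Boolean-valued, so Lemma 9 does not carry over. We instead count violated equations in a chain of smaller and smaller subsets, as in the probabilistic polynomials of [1, 2, 23]. The subsets are chosen by Lemma 7. They may be large, but their sizes affect the degree only through the length of the chain.

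**Lemma 12.** *Let $G$ be a $B$-local real system of degree $k$ with at most $m$ equations, and put $R=1+\log m$. Let $S\subseteq\{0,1\}^n$ and $k\le d\le n$. For every integer $z\ge1$, some polynomial of degree at most $BRz$ approximates $G$ on $S$ with $d$-error $Re^{-\theta z/3}$.*

**Proof.** If $G$ has no equations, use the constant 1. Otherwise let $J_0$ be its set of equations. We construct nonempty sets $J_0\supseteq J_1\supseteq\dots\supseteq J_r$, stopping when $|J_r|=1$. Let $u_i(x)$ be the number of equations in $J_i$ that $x$ violates. This is a sum of functions of at most $B$ variables each, so it is a polynomial of degree at most $B$ on the cube.

Suppose $|J_i|\ge2$. Apply Lemma 7 to $Z=\{x\in S:u_i(x)>z\}$, with $\mu$ uniform on $J_i$, with $\beta=z/|J_i|$, and with $t=\lfloor|J_i|/2\rfloor\ge|J_i|/3$. Let $J_{i+1}$ be the set of equations that the lemma selects. Then $1\le|J_{i+1}|\le|J_i|/2$, and the set
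$$E_i=\{x\in S:u_i(x)>z,\ u_{i+1}(x)=0\}$$
satisfies $H_d(E_i)\le e^{-\theta z/3}H_d(S)$. The sizes at least halve at each step, so $r+1\le R$.

Now define
$$P(x)=\prod_{i=0}^r\prod_{c=1}^z\Big(1-\frac{u_i(x)}c\Big).$$
Its degree is at most $BRz$. If $G(x)=1$, then every $u_i(x)$ is 0, and $P(x)=1$.

Suppose $x\in S$ has $G(x)=0$ and $P(x)\ne0$. Then $u_0(x)>0$, so there is a largest $i$ with $u_i(x)>0$. No factor of $P$ vanishes at $x$, so $u_i(x)>z$. Since $|J_r|=1\le z$, we have $i<r$, and therefore $x\in E_i$. Thus all errors lie in $E_0\cup\dots\cup E_{r-1}$, and subadditivity gives the stated bound. ■

### 4.2 Learning thresholds of systems

The conjunctions $T_i$ in Theorem 2 could be absorbed into the systems. Treating them separately keeps them out of the parameter $m$. For this we use the greedy argument of [5, 9, 11], in the following form.

**Lemma 13.** *Let $T_1,\dots,T_s$ be conjunctions, with $s\ge2$. Let $S$ be nonempty, and put $t=\sqrt{n\ln s}$. There is a conjunction $T$ of at most $2t+1$ literals such that $S'=\{x\in S:T(x)=1\}$ is nonempty and each $T_i$ agrees on $S'$ with a polynomial of degree at most $t$.*

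**Proof.** We shrink the set in steps. Call a literal *live* if some point of the current set falsifies it. Call $T_i$ *long* if it is satisfied somewhere on the current set and has more than $t$ live literals.

While long conjunctions remain, some live literal occurs in at least a $t/(2n)$ fraction of them. Add its negation to $T$, and keep only the points that falsify it. The set stays nonempty, those conjunctions become identically zero, and no conjunction becomes long. So the process stops within $(2n/t)\ln s+1=2t+1$ steps. On the final set, each $T_i$ is either zero or the product of its at most $t$ live literals. ■

**Theorem 14.** *Put $R=1+\log m$. Every function in the class of Theorem 2 has threshold degree at most*
$$12(n+1)^{k/(k+1)}\big(BR\ln(2sR)\big)^{1/(k+1)}.$$

Theorem 2 follows from Theorem 14 and Fact 4.

**Proof of Theorem 14.** Write the function as $f=\mathrm{sgn}(p)$ with $p=w_0+\sum_{i=1}^sw_iT_iG_i$. Here $w_0>0$ is chosen small enough that it changes no sign and $p$ has no zero on the cube.

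Put $L=\ln(2sR)\ge1$ and $\lambda=BRL\ge k$, and define $a$ and $d$ by (1). We must show that degree $12a$ suffices. If $d>n$, then $n<2a$ and there is nothing to prove. So assume $d\le n$. Then $a\le n$, hence $\lambda<n+1$, and
$$a=(n+1)\Big(\frac{\lambda}{n+1}\Big)^{1/(k+1)}\ge\sqrt{(n+1)\lambda}\ge\sqrt{n\ln s}.$$

We first show that for every nonempty $S$ there is a polynomial $Q$ of degree at most $12a$ such that
$$fQ\ge0\text{ on }S,\qquad Q\text{ is not identically zero on }S.\tag{3}$$

Take $T$ and $S'$ from Lemma 13. Then $\deg T\le2a+1\le3a$, and each $T_i$ agrees on $S'$ with a polynomial $T'_i$ of degree at most $a$.

Put $z=\lceil3L/\theta\rceil\le4L/\theta$. By Lemma 12, each $G_i$ is approximated on $S'$ with $d$-error $Re^{-L}=1/(2s)$ by a polynomial $P_i$. By (2), its degree is at most $BRz\le4\lambda/\theta\le4a$. Apply Lemma 5 on $S'$ to obtain $q$, and set
$$Q=Tq^2\Big(w_0+\sum_{i=1}^sw_iT'_iP_i\Big).$$
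On $S'$ we have $Q=q^2p$, and on $S\setminus S'$ we have $Q=0$. This proves (3). The degree of $Q$ is at most $3a+2d+a+4a\le12a$.

We now show by induction on $|S|$ that some polynomial $Q^*$ of degree at most $12a$ has $fQ^*>0$ throughout $S$. This is vacuous for empty $S$. Otherwise take $Q$ as in (3). Its zero set $S_0$ in $S$ is a proper subset of $S$, so by induction there is a polynomial $Q_0$ that works on $S_0$. For sufficiently large $M$, the polynomial $Q^*=MQ+Q_0$ works on all of $S$. The case $S=\{0,1\}^n$ is the theorem. ■

### 4.3 Comparison with sparse polynomial threshold functions

We finish by showing that the exponent $1/2$ for $k=1$ in Theorem 14 is optimal, and that the new class is much larger than the old one.

For a $\pm1$-valued function $\varphi$ on a cube, let $\rho(\varphi,d)$ be the infimum of $\max_x|\varphi(x)-p(x)/q(x)|$ over polynomials $p,q$ of degree at most $d$ with $q>0$ on the cube. We use two theorems of Sherstov.

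- **(A)** [19] If $\varphi$ and $\psi$ are nonconstant functions on disjoint variables and $\varphi\wedge\psi$ has threshold degree $d$, then $\rho(\varphi,4d)+\rho(\psi,4d)<1$. By negation, the same holds for $\varphi\vee\psi$.
- **(B)** [21] There is a constant $c>0$ such that, for every large $\nu$, some halfspace $\psi$ on $\nu$ variables has $\rho(\psi,d)\ge1-e^{-c\nu/d}$ for all $1\le d\le c\nu$.

**Proposition 15.** *For infinitely many $n$:*

1. *some threshold of at most $n$ monomials over $\{0,1\}^n$ has threshold degree $\Omega(\sqrt n)$;*
2. *some threshold of at most $n$ 2-local linear systems over $\{0,1\}^{2n}$ requires $2^{\Omega(\sqrt n)}$ monomials in every sign-representing polynomial.*

**Proof.** Let $n=2\ell^2$ with $\ell$ large. For an $\ell\times\ell$ Boolean matrix $y$, let $\varphi(y)=1$ (true) if some row is all ones, and let $\varphi(y)=-1$ otherwise. Let $\psi$ be the halfspace from (B) on $\ell^2$ further variables. Giving the $\ell$ row monomials a large weight shows that $f=\varphi\vee\psi$ is a threshold of at most $\ell^2+\ell+1\le n$ monomials.

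We claim that every polynomial $u$ of degree less than $\ell$ satisfies
$$\max_y|u(y)|\le2^\ell\max_{\varphi(y)=b}|u(y)|\qquad\text{for each }b\in\{-1,1\}.\tag{4}$$
Fix $y$. For $I\subseteq[\ell]$, obtain $y^I$ by overwriting the rows in $I$ with ones if $b=1$, or the columns in $I$ with zeros if $b=-1$. Each entry of $y^I$ is an affine function of the indicator vector of $I$. Since $\deg u<\ell$, it follows that $\sum_I(-1)^{|I|}u(y^I)=0$. We have $y^\emptyset=y$ and $\varphi(y^I)=b$ for nonempty $I$, which gives (4).

Suppose $p/q$ approximates $\varphi$ within $\eta$, where $q>0$ and both degrees are less than $\ell$. Let $M=\max_yq(y)$. Then $|q-bp|\le\eta M$ wherever $\varphi=b$. Applying (4) to $q-p$ and $q+p$ and adding gives $M\le2^\ell\eta M$. Thus $\rho(\varphi,\ell-1)\ge2^{-\ell}$.

Let $d\geq1$ be the threshold degree of $f$. Either $4d\ge\ell$, or (A) and (B) give $2^{-\ell}<e^{-c\ell^2/(4d)}$. In both cases $d=\Omega(\ell)$, which proves part 1.

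For part 2, replace the $i$-th variable of $f$ by the indicator of the equation $x_i=x'_i$. Every monomial becomes a 2-local linear system. We now use a random restriction argument in the style of Krause and Pudlák [13]. Independently in each pair, choose one of $x_i,x'_i$ at random and fix it to a random bit. The restricted function is always $f$, up to negations of its inputs.

A monomial that meets at least $d$ pairs survives this restriction with probability at most $(3/4)^d$. If a sign-representing polynomial had fewer than $(4/3)^d$ monomials, some restriction would remove all such monomials. This would give $f$ threshold degree less than $d$, a contradiction. ■

Part 1 shows that Fact 4 alone cannot improve the exponent $1/2$ for sparse polynomial threshold functions. It does not rule out other algorithms.

**Question 16.** *Can arbitrarily weighted thresholds of $\mathrm{poly}(n)$ monomials be PAC learned in time $2^{n^{1/2-\Omega(1)}}$?*
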